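# Paying at the Leaves: A Short Proof that Bounded Active Classifiers are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active classifier may buy attribute values before it commits to a label. Greiner, Grove and Roth proved that, when at most a constant number of values may be bought, a dynamic program efficiently learns a nearly optimal active classifier, whatever the concept and the distribution. Their proof follows the estimation error through each level of the program. This paper proves the same theorem, for the same algorithm, sample size and running time, without any such error analysis. We charge every test at the moment the classifier stops. The cost of a classifier is then a sum over its leaves, and the theorem follows from one telescoping sum and one application of Hoeffding's inequality. The proof also shows that a smaller sample suffices.

**Keywords:** active classifiers, test costs, decision trees, PAC-learnability

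## 1 Introduction

An *active classifier* is a rule that decides, from the attribute values seen so far, whether to pay for another value or to announce a label. A mechanic faced with a car that will not start, for example, may check the battery and then either name the fault or go on to a more expensive inspection. A good rule keeps the expected sum of test costs and error penalties small.

Greiner, Grove and Roth [GGR02] asked when such rules can be learned from examples. Their main result (their Theorem 7) is that a dynamic program, $L^{(k)}$, efficiently finds a nearly optimal rule among those that perform at most $k$ tests. Nothing is assumed about the concept or the distribution.

The apparent obstacle is that $L^{(k)}$ uses estimated *conditional* probabilities. Some of these can be badly wrong, and they pass through $k$ levels of nested minimization. We show that one change of variable removes both the conditioning and the nesting from the analysis. The only outside result we use is Hoeffding's inequality.

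Section 2 sets up the model, and Section 3 explains the idea and what it saves. Section 4 states the algorithm and the theorem. Section 5 considers two variants of the model, Section 6 credits earlier work, and Section 7 concludes. The appendix contains the proof, which needs only the definitions in Sections 2 and 4.

## 2 Framework

We use the model of [GGR02]. Instances $x\in\{0,1\}^n$ are drawn from an unknown distribution $P$ and labeled by an unknown concept $\varphi:\{0,1\}^n\to\{T,F\}$. The learner receives independent, complete examples $\langle x,\varphi(x)\rangle$. The classifier it outputs starts with no attribute values at all; this is called *empty blocking*.

A *partial instance* is a tuple $u\in\{0,1,*\}^n$, and $x$ *extends* $u$ if the two agree wherever $u_i\neq *$. We write $u^0=\langle *,\ldots,*\rangle$, and $u_{i\mapsto v}$ for the result of setting $u_i$ to $v$. For a constant $k$, let $U$ be the set of partial instances with at most $k$ specified values, and put
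$$g\;=\;|U|\;=\;\sum_{j=0}^k\binom nj2^j\;=\;O(n^k).$$
The *legal actions* at $u\in U$ are the answers $T$ and $F$ and, if $u$ specifies fewer than $k$ values, the tests $i$ with $u_i=*$.

**Definition 1** *The class $\mathcal A^k$ consists of the maps $\alpha$ that assign a legal action to each $u\in U$. On instance $x$, such a classifier starts at $u^0$, moves from $u$ to $u_{i\mapsto x_i}$ when $\alpha(u)=i$, and stops when $\alpha(u)$ is an answer.*

The partial instances that $\alpha$ can reach form a binary tree of depth at most $k$. Let $\mathrm{Leaves}(\alpha)$ be the set of pairs $(u,b)$ such that $u$ is a leaf of this tree and $b=\alpha(u)$. There are at most $2^k$ of them.

### 2.1 The Cost of a Classifier

Answering $b$ when the label is $y$ incurs a known penalty $\mathrm{err}(b,y)$, which is zero if $b=y$ and positive otherwise. Let $B=\max\{\mathrm{err}(T,F),\mathrm{err}(F,T)\}$; this is $err_M$ in [GGR02]. Test $i$ has a known cost $c_i$ and, as in that paper, $0\le c_i\le B$. The *expected total cost* $EC_P(\alpha)$ is the expectation of the costs of the tests that $\alpha$ performs plus the penalty for its answer.

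**Definition 2** *An algorithm* PACT-learns *$\mathcal A^k$ if, for all $\varphi$, $P$, $\epsilon>0$ and $\delta\in(0,1)$, it runs in time polynomial in $n$, $B/\epsilon$ and $1/\delta$, and outputs $\hat\alpha\in\mathcal A^k$ such that, with probability at least $1-\delta$,*
$$EC_P(\hat\alpha)\;\le\;\min_{\alpha\in\mathcal A^k}EC_P(\alpha)+\epsilon. \tag{1}$$

Arithmetic operations, array accesses and requests for examples take unit time. Asymptotic bounds treat $k$ as a constant, and are stated for $n\ge2$ and $\epsilon\le B$. (For larger $\epsilon$, a constant answer already satisfies (1).)

## 3 Why Should We Pay at the Leaves?

Suppose our mechanic presents a single bill, together with the diagnosis. The total is unchanged, but it is now incurred at one place, a leaf. This has two consequences.

- **Only unconditional averages matter.** The contribution of a leaf to the expected cost is the mean of a bounded random variable that does not depend on the rest of the tree. All of the examples help to estimate this mean, even if none of them reaches the leaf.

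- **The dynamic program becomes plain addition.** Add the bill so far to the value of $u$, and multiply by the fraction of the sample that extends $u$. In these units, the value of a test is just the sum of the values of its two outcomes. When we sum over a tree, everything between the root and the leaves cancels.

The proof in [GGR02], by contrast, first argues that the program is optimal when given exact probabilities, and then compares the exact run with the estimated one. That comparison takes a lemma on approximate minimizers, a base case, an inductive step for each kind of action, and the solution of an error recurrence that loses a factor of four at each level. None of these steps occurs in our proof. In fact, we never consider the exact run.

## 4 Learning $\mathcal A^k$

Given $M$ examples, let $\#[u]$ be the number that extend $u$, and let $\#[u,T]$ be the number of those labeled $T$. Define
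$$q(u)=\frac{\#[u,T]}{\#[u]},\qquad q_i(u)=\frac{\#[u_{i\mapsto0}]}{\#[u]},$$
both taken to be $1/2$ when $\#[u]=0$. Figure 1 restates the algorithm of [GGR02] in this notation.

> **Algorithm $L^{(k)}(\epsilon,\delta)$**
>
> 1. Draw $M=\left\lceil \frac{64}{9}\,16^k\,(B/\epsilon)^2\ln(4g/\delta)\right\rceil$ examples.
> 2. For each $u\in U$, from the most specified to the least, evaluate the legal actions:
> $$\begin{aligned}
> \hat C(u,T)&=(1-q(u))\,\mathrm{err}(T,F),\\
> \hat C(u,F)&=q(u)\,\mathrm{err}(F,T),\\
> \hat C(u,i)&=c_i+q_i(u)\,\mathrm{After}[u_{i\mapsto0}]+(1-q_i(u))\,\mathrm{After}[u_{i\mapsto1}].
> \end{aligned}$$
> Let $\mathrm{After}[u]$ be the least of these values, and let $\hat\alpha(u)$ be any action that attains it.
> 3. Return the tree of $\hat\alpha$.

Figure 1: The learning algorithm

**Theorem 3** ([GGR02, Theorem 7]) *Fix $k$. Under empty blocking, and with no restriction on $\varphi$ or $P$, the algorithm $L^{(k)}$ PACT-learns $\mathcal A^k$ in time*
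$$O\!\left((B/\epsilon)^2\,n^k\,[\log n+\log(1/\delta)]\right).$$

The proof gives slightly more. It establishes (1) for every sample size
$$M\;\ge\;2\,(k+1)^2\,4^k\,(B/\epsilon)^2\ln(4g/\delta). \tag{2}$$
The sample size in Figure 1 satisfies (2), because $k+1\le2^k$.

## 5 Further Extensions

Nothing in this section is needed for Theorem 3.

### 5.1 Larger Alphabets, Noisy Labels and Shared Costs

Let each attribute take $s$ values, let there be $r$ labels, and let examples $\langle x,y\rangle$ come from any joint distribution. Now $g=\sum_{j\le k}\binom nj s^j$. Penalties lie in $[0,B]$. The bill for stopping at $u$ may be any known number $c(u)\in[0,kB]$, with $c(u^0)=0$. This allows, for instance, several tests to share a set-up charge.

Let $\hat w(u,b)$ be the sample average of $\mathbf 1[x\text{ extends }u]\,(c(u)+\mathrm{err}(b,y))$. The learner picks a minimizing legal action at each $u$ in the recursion
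$$V(u)=\min\Big\{\min_b\hat w(u,b),\ \ \min_i\sum_v V(u_{i\mapsto v})\Big\}.$$

**Proposition 4** *For $\epsilon\le B$, this learner achieves (1) with probability at least $1-\delta$ from*
$$M=\left\lceil 25\,(k+1)\,s^k\,(B/\epsilon)^2\ln(2rg/\delta)\right\rceil$$
*examples. For fixed $k$ and $r$, it runs in time $O\big((B/\epsilon)^2(sn)^k[\log(sn)+\log(1/\delta)]\big)$.*

For a fixed number of labels, this recovers [GGR02, Corollary 8].

### 5.2 Other Blockers

Corollary 9 of [GGR02] asserts a similar guarantee when an arbitrary set of attributes is revealed for free. Its "lazy" learner stores $O(n)$ examples (for fixed $B$, $\epsilon$ and $\delta$), and runs Step 2 of Figure 1 starting from whatever is revealed. We do not reprove that corollary, as it fails in that generality.

To see this, take $P$ uniform, $\varphi\equiv T$, $\mathrm{err}(T,F)=2$ and $\mathrm{err}(F,T)=1$, and reveal every attribute. With probability $1-O(n2^{-n})$, the instance is not among those stored. Then $q=1/2$, so the lazy learner answers $F$ and pays $1$, whereas always answering $T$ costs nothing. Theorem 3 is unaffected.

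## 6 Related Work

The model, the algorithm and Theorem 3 are due to [GGR02]. Their proof already weights errors by the probability of a partial instance, and our $c(u)$ is the quantity they call "Before". Our contribution is to build both into the value function, so that the error analysis is no longer needed. The other ingredients also have precedents.

**Propagating errors:** Rezvan *et al.* [RSW+26] analyze a similar dynamic program, with a hard budget, a fixed predictor and possibly incomplete training data. For complete data, their sample bound has the same exponential factor $s^k$ as Proposition 4. Their argument controls conditional estimates, so it bounds the number of examples at each state and treats rare states separately. We need neither step.

**Counting trees:** The standard way to analyze a tree learner is to show that it minimizes empirical loss, and then to apply a generalization bound for the whole class of trees [Hau92]. See [AHM95, BH21] for trees without test costs. We have not seen this route written out for Theorem 3, but it would work, and it is the closest alternative we know. It requires identifying $L^{(k)}$ as an empirical minimizer, counting the trees of depth $k$, and checking that doubly exponential count against the sample size in Figure 1. Our telescoping sum does the first job, and the other two do not arise: our union bound is over the $2g$ possible leaves, which gives exactly the logarithm in Figure 1. The saving here is more modest than the saving over the published proof.

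**Sums over leaves:** Wang *et al.* [WTS15] attach acquisition costs to the leaves of a fixed tree, and Nijssen and Fromont [NF10] optimize additive criteria over trees by dynamic programming. Splitting the sampling error of a tree among its parts is an idea of Mansour and McAllester [MM00] and of Scott and Nowak [SN06]. Proposition 4 follows the latter in using a relative deviation bound at each leaf. Finally, summing Bellman inequalities along a policy is the usual weak-duality argument for the linear programming view of sequential decisions [Man60].

## 7 Conclusions and Future Work

The learnability of $\mathcal A^k$ comes down to three facts: there are polynomially many possible leaves, a classifier uses at most $2^k$ of them, and $L^{(k)}$ minimizes the sum of their estimated costs. Section 5.2 shows what can go wrong when free attributes spread the cost over exponentially many leaves. It would be useful to characterize the blockers under which learning remains possible for every concept.

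## A Proofs

We use Hoeffding's inequality [Hoe63]: the average of $M$ independent copies of a random variable with values in $[0,R]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2M\eta^2/R^2}$.

**Proof of Theorem 3:** Let $c(u)$ be the sum of the costs of the attributes specified in $u$. For $u\in U$ and $b\in\{T,F\}$, let $w(u,b)$ be the mean, and $\hat w(u,b)$ the sample average, of
$$\mathbf 1[x\text{ extends }u]\,\big(c(u)+\mathrm{err}(b,\varphi(x))\big)\;\in\;[0,(k+1)B].$$
Each instance extends exactly one leaf of a classifier $\alpha$, so $EC_P(\alpha)=\sum_{\mathrm{Leaves}(\alpha)}w(u,b)$. By (2) and Hoeffding's inequality, each of the $2g$ bounds
$$|\hat w(u,b)-w(u,b)|\;\le\;\epsilon/2^{k+1} \tag{3}$$
fails with probability at most $\delta/(2g)$. So all of them hold with probability at least $1-\delta$; assume that they do.

Put $\hat p(u)=\#[u]/M$ and $V(u)=\hat p(u)\,(c(u)+\mathrm{After}[u])$. For every legal action $a$,
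$$\hat p(u)\,\big(c(u)+\hat C(u,a)\big)=
\begin{cases}
\hat w(u,a)&\text{if $a$ is an answer,}\\
V(u_{a\mapsto0})+V(u_{a\mapsto1})&\text{if $a$ is a test.}
\end{cases} \tag{4}$$
Indeed, if $\#[u]=0$, both sides vanish. Otherwise, substitute $\hat C$ from Figure 1 and cancel $\#[u]$. For a test, also use $\#[u]=\#[u_{a\mapsto0}]+\#[u_{a\mapsto1}]$ and $c(u)+c_a=c(u_{a\mapsto v})$.

Since $\mathrm{After}[u]=\min_a\hat C(u,a)$, the value $V(u)$ is at most the right side of (4), with equality when $a=\hat\alpha(u)$. Take any $\alpha\in\mathcal A^k$, and add these inequalities over the nodes $u$ of its tree, with $a=\alpha(u)$. Each $V(u)$ other than $V(u^0)$ appears once on each side, leaving
$$V(u^0)\;\le\sum_{\mathrm{Leaves}(\alpha)}\hat w(u,b),\qquad\text{with equality for }\alpha=\hat\alpha. \tag{5}$$
A tree has at most $2^k$ leaves, so (3) and (5) give
$$EC_P(\hat\alpha)-\frac\epsilon2\;\le\;V(u^0)\;\le\;EC_P(\alpha)+\frac\epsilon2,$$
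which is (1).

For the running time, store each $u$ as a sorted list of at most $k$ attribute-value pairs. The counts take time $O(Mg)$. Step 2 spends constant time on each of the $2g$ answers, and on each of at most $n$ tests at the $O(n^{k-1})$ partial instances where tests are legal. The total is $O(Mn^k)$, as claimed. ∎

**Proof of Proposition 4:** Let $w(u,b)$ be the expectation of $\hat w(u,b)$. The leaf formula for $EC_P$ holds as before, and (5) follows by summing the recursion for $V$. Only (3) needs to be replaced.

Put $t=\epsilon/(5B)\le1/5$ and $\Lambda=\ln(2rg/\delta)$. Let $Z\in[0,1]$ have mean $\mu$ and sample average $\hat\mu$. Since $e^z\le1+z+z^2$ for $|z|\le1$, and $Z^2\le Z$, we have $E[e^{\pm tZ}]\le e^{(\pm t+t^2)\mu}$. By independence,
$$E\big[e^{\pm tM(\hat\mu-\mu)-t^2M\mu}\big]\le1 .$$
Markov's inequality therefore gives $|\hat\mu-\mu|\le t\mu+\Lambda/(tM)$, except with probability at most $2e^{-\Lambda}$. Rescale by $(k+1)B$, and take a union bound over the $rg$ pairs $(u,b)$. As $M\ge(k+1)s^k\Lambda/t^2$, with probability at least $1-\delta$ every pair satisfies
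$$|\hat w(u,b)-w(u,b)|\;\le\;t\,w(u,b)+tB/s^k .$$

Let $\alpha^*$ be an optimal classifier. Summing over at most $s^k$ leaves and using (5),
$$(1-t)\,EC_P(\hat\alpha)-tB\;\le\;V(u^0)\;\le\;(1+t)\,EC_P(\alpha^*)+tB .$$
Answering at once costs at most $B$, so $EC_P(\alpha^*)\le B$. Hence $EC_P(\hat\alpha)-EC_P(\alpha^*)\le4tB/(1-t)\le\epsilon$.

Each example extends $O(n^k)$ members of $U$. For fixed $k$ and $r$, filling the table $\hat w$ and evaluating the recursion thus take time $O(Mn^k+(sn)^k)$. ∎
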